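# Incremental Classification under Linear Noise: The Minimax Regret of Individual Instance Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line classification, flat or hierarchical, when the labels follow a linear noise model and the $T$ instances form an arbitrary sequence in the unit ball, fixed before the labels are drawn. Known regret bounds describe the sequence by the eigenvalues of its correlation matrix. We show that eigenvalues do not determine the regret, and we replace them by the value $\Psi$ of a concave program.

For a single node, and on every sequence, $\Psi$ equals up to constants both the minimax cumulative absolute error in estimating the label probabilities and the minimax regret of classification with costs revealed round by round. These minimax values refer to learners that know the whole sequence. Our main result is a polynomial-time algorithm that sees the instances one at a time and achieves $O((1+\Psi)\log^{3/2}T)$ in any dimension. For the zero-one loss, the same algorithm is minimax within $O(\log^5T)$ on every set of unit-norm instances, taken in its worst order. For instances in the unit ball, we prove that no zero-one guarantee of this kind can hold order by order.

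Running the algorithm at the nodes of a taxonomy, we bound the H-loss regret against the Bayes optimal classifier with no margin assumption. On every set of instances, taken in its worst order, this bound is optimal up to logarithmic factors provided that the depth is bounded, the costs are nested, the instances have an intercept, and the parameters have norm at most $3/4$.

**Keywords:** online learning, hierarchical classification, regularized least squares, instance optimality, matrix exponential weights, regret bound.

## 1. Introduction

In this paper we ask how the regret of a linear classifier depends on the particular data it receives. We use the framework of Cesa-Bianchi, Gentile and Zaniboni (2006a). The instances are arbitrary, the classes form a taxonomy, and the probability that an instance of a class also belongs to a given subclass is an affine function of the instance.

Those authors train a regularized least squares estimator at each node. They bound the regret of the resulting algorithm, H-RLS, through the smallest margin and the eigenvalues of the data seen by each node, and they single out this spectral dependence as a main contribution. They do not address whether it is the true dependence, and they leave regret against the Bayes optimal classifier as an open problem.

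Later analyses of this noise model (e.g., Dekel et al., 2012) remove the margin assumption. In the worst case over the parameter they give, up to logarithms, regret $\sqrt{T\ln\det(I+\sum_t x_tx_t^\top)}$. Such bounds pass through the square loss, for which determinants are natural (Azoury and Warmuth, 2001; Vovk, 2001) and for which advance knowledge of the instances has been studied in detail (Bartlett et al., 2015; Gaillard et al., 2019). Work on transductive on-line classification (e.g., Ben-David et al., 1997) and on Massart noise (e.g., Diakonikolas et al., 2024) takes the worst case over sequences. Banerjee et al. (2024) obtain instance optimality relative to two given policies.

We aim at a more demanding guarantee: on each data set, one incremental algorithm should do almost as well as the best algorithm designed for that data set alone. Our contribution has three parts.

1. We give an incremental algorithm whose cumulative estimation error is $O((1+\Psi)\log^{3/2}T)$ on every sequence. Every learner, even one that knows the sequence, suffers a constant times $\Psi$. To our knowledge, no earlier incremental algorithm has this property.

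2. We show that, on every set of instances in its worst order, classification is as hard as estimation up to logarithmic factors. Hence the algorithm is also nearly minimax for the zero-one loss. We extend this to the H-loss under the conditions of Theorem 9.

3. We show that the gain is polynomial. Two data sets with the same correlation matrix can have minimax regret about $T^{1/2}$ and at least $T^{2/3}$. On another data set our regret is about $T^{1/2}$, while least squares with any label-independent schedule of scalar regularizers suffers $T^{5/8}$.

Several ingredients come from earlier work. The definition of $\Psi$ and its analysis for known sequences follow the theory of minimax linear estimation (Donoho, 1994; Juditsky and Nemirovski, 2018; Pathak et al., 2024). The algorithm combines matrix exponential weights (Tsuda et al., 2005; Arora and Kale, 2007) with the exponential potential of on-line load balancing (Aspnes et al., 1997).

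The load balancing argument needs weights that only increase, and the matrix exponential is not monotone. Our main technical step, Lemma 6, removes this obstacle. It is a maximal inequality in the sense of Junge (2002), proved by Rademacher–Menshov chaining from an inequality resembling that of Powers and Størmer (1970).

Sections 2 and 3 introduce the notation and the quantity $\Psi$. Section 4 presents the algorithm, and Sections 5 and 6 specify the label model and the regret. Upper bounds are in Section 7, lower bounds in Section 8, and separations in Section 9. Section 10 lists open problems.

## 2. Notation

A sequence $\mathbf x=(x_1,\dots,x_T)$ consists of *instances* $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. We let $S_t$ be the matrix with columns $x_1,\dots,x_t$, and we set
$$L=\log_2(4T),\qquad D=\min\{d,T\}.$$
The positive semidefinite order is $\preceq$, and $\mathcal S$ is the set of matrices $\Omega\succeq0$ with trace at most 1. We write $a\lesssim b$ when $a\le Kb$ for an absolute constant $K$, and we take $\operatorname{sgn}(0)=1$.

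A *taxonomy* $G$ is a forest on $\{1,\dots,N\}$. The parent, ancestors and children of node $i$ are $\mathrm{PAR}(i)$, $\mathrm{ANC}(i)$ and $\mathrm{CHILD}(i)$. Roots have depth 0. A multilabel $v\in\{0,1\}^N$ *respects* $G$ if $v_i=1$ implies $v_j=1$ for all $j\in\mathrm{ANC}(i)$. Given costs $c_i>0$, the H-loss is
$$\ell_H(\widehat y,v)=\sum_{i=1}^Nc_i\,\mathbb 1\{\widehat y_i\ne v_i\text{ and }\widehat y_j=v_j\text{ for all }j\in\mathrm{ANC}(i)\}.$$
Define $C_i=\max\{c_i,\sum_{j\in\mathrm{CHILD}(i)}C_j\}$, which is at most the total cost of the subtree of $i$. The costs are *nested* if $c_i\ge\sum_{j\in\mathrm{CHILD}(i)}c_j$ for all $i$. In that case $C_i=c_i$.

## 3. The complexity of a sequence

A linear estimator at time $t$ gives weights $a\in\mathbb R^{t-1}$ to the past labels. Its variance is controlled by $\|a\|^2$ and its bias by the *residual* $r=x_t-S_{t-1}a$. For $\Omega\succeq0$ let
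$$s_t(\Omega)^2=\min_{a}\big(\|a\|^2+r^\top\Omega r\big).\tag{1}$$
We define
$$\Psi(\mathbf x)=\max_{\Omega\in\mathcal S}\sum_{t=1}^Ts_t(\Omega),$$
and we let $\Psi^*(\mathbf x)$ be the largest value of $\Psi$ over all reorderings of $\mathbf x$.

In a Gaussian model with prior covariance $\Omega$, the number $s_t(\Omega)$ is the posterior standard deviation of the $t$-th margin. The value of $\Psi$ depends only on the inner products between instances. Also $\Psi(\mathbf x)\ge\|x_1\|$, so $\Psi\ge1$ for unit-norm instances.

**Lemma 1** *Let $a$ attain the minimum in (1), with residual $r$.*

*(a) We have $a=S_{t-1}^\top\Omega r$, $\;r=(I+S_{t-1}S_{t-1}^\top\Omega)^{-1}x_t$, and $s_t(\Omega)^2=x_t^\top\Omega r$. If $\Omega=FF^\top$ and $z_j=F^\top x_j$, then*
$$s_t(\Omega)^2=z_t^\top\Big(I+\sum_{j<t}z_jz_j^\top\Big)^{-1}z_t .$$

*(b) The function $s_t$ is nondecreasing in $\Omega$, and $s_t(b\Omega)\le\sqrt b\,s_t(\Omega)$ for $b\ge1$.*

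*(c) If $\Omega'\succeq0$ and $\Omega'r=\Omega r$, then $s_t(\Omega')=s_t(\Omega)$.*

*(d) Writing $r_t=x_t-S_{t-1}a_t$,*
$$\Psi(\mathbf x)=\min_{a_1,\dots,a_T}\ \max_{\Omega\in\mathcal S}\ \sum_{t=1}^T\sqrt{\|a_t\|^2+r_t^\top\Omega r_t}\,.$$

**Proof.** The objective in (1) is strictly convex, and $a=S_{t-1}^\top\Omega r$ is its stationarity condition. Substituting it in $r=x_t-S_{t-1}a$ gives the formula for $r$. The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. The minimum equals $(S_{t-1}a+r)^\top\Omega r=x_t^\top\Omega r$. Multiplying the equation for $r$ by $F^\top$ gives $(I+\sum_{j<t}z_jz_j^\top)F^\top r=z_t$, which completes (a).

Part (b) is immediate from (1). In (c), the same $a$ is stationary for $\Omega'$ and gives the same value. In (d), the sum is continuous, convex and coercive in the weights, and concave on the compact convex set $\mathcal S$, so the minimax theorem applies. □

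## 4. A least squares algorithm that learns its regularizer

Figure 1 gives the node algorithm, which we call E-RLS (Exponentiated Regularized Least Squares). It computes a least squares estimate with penalty $u^\top\Omega_t^{-1}u$. The matrix $M$ accumulates past residuals. When many residuals point in one direction, a single parameter vector can bias many predictions. The algorithm responds by enlarging $\Omega_t$ in that direction, which weakens the penalty there.

---

**Algorithm E-RLS.**

**Initialization:** $A=0$, $b=0$, $M=0$, budget $\Lambda=4$.

For $t=1,2,\dots$ do

1. Receive $x_t\in\mathbb R^D$. For $w>0$ let
$$\Omega(w)=\frac{e^M}{\operatorname{tr}e^M}+\frac w\Lambda I .$$
2. Let $w_t$ be the smallest $w\in\{1/T,2/T,4/T,\dots\}$ with $s_t(\Omega(w))\le w$. Set $\Omega_t=\Omega(w_t)$ and $r_t=(I+A\Omega_t)^{-1}x_t$.
3. Output $\widehat\Delta_t=r_t^\top\Omega_tb$, clipped to $[-1,1]$.
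4. Receive $Y_t$. Add $x_tx_t^\top$ to $A$, add $Y_tx_t$ to $b$, and add $r_tr_t^\top/(\Lambda w_t)$ to $M$.
5. If the numbers $w_j$ of the current epoch sum to at least $\Lambda$, start a new epoch: double $\Lambda$ and set $M=0$.

**Figure 1:** The node algorithm E-RLS. Its only parameter is an upper bound $T$ on the number of rounds.

---

If $d>T$, incremental Gram–Schmidt orthogonalization maps the instances isometrically into $\mathbb R^D$. This uses only inner products, so kernels are allowed. By Lemma 1(a), a round then needs one matrix exponential and $O(L)$ linear systems, all of order $D$.

The hierarchical algorithm HE-RLS keeps one copy of E-RLS at each node. At time $t$ every node $i$ performs steps 1–3 and reports $\widehat p_{i,t}=(1+\widehat\Delta_{i,t})/2$. The prediction is the multilabel of least risk under these probabilities, computed as in Section 6. Once the true multilabel $v_t$ arrives, node $i$ performs steps 4–5 with $Y_t=2v_{i,t}-1$ if it is a root or if $v_{\mathrm{PAR}(i),t}=1$. Otherwise it ignores the round.

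## 5. The stochastic model for the labels

The sequence $\mathbf x$ is fixed first. Each node has an unknown parameter $u_i$ with $\|u_i\|\le1$. The multilabels $V_1,\dots,V_T$ are independent, respect $G$, and satisfy
$$\mathbb P\big(V_{i,t}=1\mid V_{\mathrm{PAR}(i),t}=1\big)=p_{i,t}=\frac{1+u_i^\top x_t}2 .$$
For a root we set $V_{\mathrm{PAR}(i),t}=1$. The labels of siblings may depend on one another in any way.

We write $\mathbf x^{(i)}$ for the random subsequence of rounds with $V_{\mathrm{PAR}(i),t}=1$. Round $t$ belongs to it with probability $\pi_{i,t}=\prod_{j\in\mathrm{ANC}(i)}p_{j,t}$.

For a single node, the model says that the labels $Y_t\in\{-1,1\}$ are independent with means $\Delta_t=u^\top x_t$.

## 6. Regret and the Bayes optimal classifier

Consider first a single node. The *estimation error* of a learner is $\sum_t\mathbb E|\widehat\Delta_t-\Delta_t|$.

For classification, let a false positive at time $t$ cost $1+\theta_t$ and a false negative cost $1-\theta_t$. The threshold $\theta_t\in[-1,1]$ is fixed in advance and revealed at the start of round $t$. The Bayes prediction is $\operatorname{sgn}(\Delta_t-\theta_t)$, and the *regret* against it is
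$$\sum_{t=1}^T|\Delta_t-\theta_t|\;\mathbb P\big(\widehat y_t\ne\operatorname{sgn}(\Delta_t-\theta_t)\big).\tag{2}$$
The choice $\theta_t\equiv0$ gives the *zero-one regret*. If $\widehat y_t=\operatorname{sgn}(\widehat\Delta_t-\theta_t)$, then (2) is at most the estimation error. We use E-RLS as a classifier in this way.

A learner is *informed* if it receives all of $\mathbf x$ before the first round. Labels and thresholds still reach it one round at a time. Learners may be randomized.

In a taxonomy, the expected H-loss of a multilabel $y$ that respects $G$ is the sum over the roots $i$ of $H_i(y,p)$, where
$$H_i(y,p)=\begin{cases}c_ip_i&\text{if }y_i=0,\\[2pt] c_i(1-p_i)+p_i\sum_{j\in\mathrm{CHILD}(i)}H_j(y,p)&\text{if }y_i=1.\end{cases}\tag{3}$$
This holds because a node can be charged only if all its ancestors are positive in both multilabels. Minimizing (3) from the leaves upward gives the Bayes optimal classifier (Cesa-Bianchi et al., 2006b).

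The *H-loss regret* is the expected cumulative H-loss of the learner minus that of this classifier. An upper bound on it also holds against any other fixed classifier, including the top-down reference of Cesa-Bianchi et al. (2006a).

## 7. Analysis

The proof of our main theorem compares all the regularizers used in an epoch with one fixed matrix of small trace.

**Theorem 2** *For every sequence $\mathbf x$ of at most $T$ instances and every $u$ with $\|u\|\le1$, E-RLS satisfies*
$$\sum_t\mathbb E|\widehat\Delta_t-\Delta_t|\le20\sqrt{4+\ln D}\;\big(1+8L\,\Psi(\mathbf x)\big).$$
*The same bound holds for the regret (2), whatever the thresholds.*

**Theorem 3** *For every taxonomy, all costs, every sequence of instances and all parameters with $\|u_i\|\le1$, the H-loss regret of HE-RLS is at most*
$$20\sqrt{4+\ln D}\;\sum_{i=1}^NC_i\Big(1+8L\,\mathbb E\,\Psi(\mathbf x^{(i)})\Big).$$

We first relate these bounds to the spectral ones.

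**Remark 4** For every $\lambda\ge1$,
$$\Psi(\mathbf x)^2\le2T\Big(\lambda\ln(1+T)+\ln\det\big(I+S_TS_T^\top/\lambda\big)\Big).$$
To see this, note that $s_t(\Omega)\le1$ for $\Omega\in\mathcal S$. Lemma 1(a) then gives
$$\sum_ts_t(\Omega)^2\le2\sum_t\ln\big(1+s_t(\Omega)^2\big)=2\ln\det(I+S_T^\top\Omega S_T).$$
Moreover $\Omega\preceq I/\lambda+\Omega'$ for some $\Omega'\in\mathcal S$ of rank at most $\lambda$. The claim follows from subadditivity of $\ln\det(I+\cdot)$ and the Cauchy–Schwarz inequality. Up to logarithms, Theorem 2 therefore recovers the margin-free spectral bound with the best $\lambda$ in hindsight.

**Remark 5** In fixed dimension, the zero-one regret remains logarithmic under a margin condition. The proof below shows that $I/(e^4D)\preceq\Omega_t\preceq2I$. Hence $\mathbb E(\widehat\Delta_t-\Delta_t)^2\le2e^4D\,s_t(I)^2$, and the zero-one regret is $\lesssim D\ln\det(I+S_TS_T^\top)/\min_t|\Delta_t|$. We do not claim that this bound is optimal.

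**Proof of Theorem 2.** The quantities $w_t$, $\Omega_t$, $r_t$ and the epochs depend only on the instances, so they are not random. Since $s_t(\Omega(w))^2\le1+w/4$, every $w\ge2$ passes the test in step 2. Thus $w_t<4$. Minimality of $w_t$ and Lemma 1(b) give
$$s_t(\Omega_t)\le w_t\le\frac1T+2s_t(\Omega_t).\tag{4}$$

Fix an epoch $E$ with budget $\Lambda$. We have $\sum_{t\in E}w_t\le\Lambda+4\le2\Lambda$. For $t\in E$, let $M_{t-1}$ and $M_t$ be the values of $M$ before and after step 4. Let $Z_t=\operatorname{tr}e^{M_t}$ and $X_t=r_tr_t^\top/(\Lambda w_t)$.

*The potential stays bounded.* By (4), $r_t^\top\Omega_tr_t\le w_t^2$. Applying this to each of the two summands of $\Omega_t$ yields
$$X_t\preceq I,\qquad\operatorname{tr}(e^{M_{t-1}}X_t)\le Z_{t-1}\,w_t/\Lambda .$$
In particular $e^{X_t}\preceq I+2X_t$. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P$ and $Q$ (Bhatia, 1997). It gives $Z_t\le Z_{t-1}(1+2w_t/\Lambda)$. The epoch starts with potential $D$, so throughout $E$,
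$$D\le Z_t\le e^4D,\qquad M_t\preceq(4+\ln D)\,I.\tag{5}$$

*The error is controlled by the budget.* Let $a_t=S_{t-1}^\top\Omega_tr_t$. Before clipping, which can only help,
$$\widehat\Delta_t-\Delta_t=\sum_{j<t}a_{t,j}(Y_j-\Delta_j)-u^\top r_t .$$
The sum has expected absolute value at most $\|a_t\|\le w_t$. For the bias, Cauchy–Schwarz and (5) give
$$\sum_{t\in E}|u^\top r_t|\le\Big(\sum_{t\in E}w_t\Big)^{1/2}\Big(\Lambda\sum_{t\in E}u^\top X_tu\Big)^{1/2}\le\Lambda\sqrt{2(4+\ln D)} .$$
Therefore
$$\sum_{t\in E}\mathbb E|\widehat\Delta_t-\Delta_t|\le\tfrac52\,\Lambda\sqrt{4+\ln D}.\tag{6}$$

*The budget is controlled by $\Psi$.* The definition of $\Psi$ allows one matrix for all rounds, whereas $\Omega_t$ varies. The last exponential of the epoch need not dominate the earlier ones. The following lemma, proved in the appendix, supplies a matrix that does.

**Lemma 6** *Let $M_0\preceq M_1\preceq\dots\preceq M_n$ be symmetric matrices, with $n\ge1$. There is a matrix $B$ such that $e^{M_t}\preceq B$ for $t=0,\dots,n$ and*
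$$\operatorname{tr}B\le\log_2^2(4n)\,\operatorname{tr}e^{M_n}.$$

Apply the lemma to the epoch $E$. Let $q_t=r_t/\|r_t\|$, with $q_t=0$ if $r_t=0$, and define
$$\Omega_t'=\frac{e^{M_{t-1}}}{Z_{t-1}}+\frac{w_t}\Lambda q_tq_t^\top,\qquad\overline\Omega=\frac BD+\sum_{t\in E}\frac{w_t}\Lambda q_tq_t^\top .$$
Then $\Omega_t'r_t=\Omega_tr_t$ and $\Omega_t'\preceq\overline\Omega$. Parts (c) and (b) of Lemma 1 give
$$s_t(\Omega_t)=s_t(\Omega_t')\le s_t(\overline\Omega).$$
By (5), $\operatorname{tr}\overline\Omega\le e^4L^2+2\le64L^2$. Hence $\sum_ts_t(\overline\Omega)\le8L\Psi(\mathbf x)$, and (4) yields
$$\sum_{t\in E}w_t\le1+16L\Psi(\mathbf x).$$

An epoch can thus be completed only if $\Lambda\le1+16L\Psi(\mathbf x)$. The last budget is at most $4+32L\Psi(\mathbf x)$, and all the budgets sum to at most twice this amount. Summing (6) over the epochs proves the theorem. □

**Proof of Theorem 3.** Fix a round and a multilabel $y$ that respects $G$. By induction, $0\le H_i\le C_i$ for any probabilities. If $y_i=1$, then with sums over the children of $i$,
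$$H_i(y,p)-H_i(y,\widehat p)=(p_i-\widehat p_i)\Big(\sum_jH_j(y,\widehat p)-c_i\Big)+p_i\sum_j\big(H_j(y,p)-H_j(y,\widehat p)\big).$$
The first term is at most $C_i|p_i-\widehat p_i|$ in absolute value. If $y_i=0$, the whole difference obeys this bound.

Unrolling the recursion shows that the true and estimated risks of $y$ differ by at most $\sum_iC_i\pi_{i,t}|p_{i,t}-\widehat p_{i,t}|$. The minimizer of the estimated risk loses at most twice this amount. The regret at time $t$ is therefore at most
$$\sum_iC_i\,\pi_{i,t}\,\mathbb E|\widehat\Delta_{i,t}-u_i^\top x_t|=\sum_iC_i\,\mathbb E\Big[V_{\mathrm{PAR}(i),t}\,|\widehat\Delta_{i,t}-u_i^\top x_t|\Big],$$
where the equality holds because $V_t$ is independent of the past.

Now condition on the labels of $\mathrm{PAR}(i)$ in all rounds. Then $\mathbf x^{(i)}$ is fixed, and the labels received by node $i$ are independent with means $u_i^\top x_t$. Apply Theorem 2 and take expectations. □

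## 8. Lower bounds

The first two results concern a single node.

**Theorem 7** *For every sequence $\mathbf x$, some informed learner has estimation error and regret (2) at most $\Psi(\mathbf x)$, for all $\|u\|\le1$ and all thresholds. Conversely, every informed learner has regret $\gtrsim\Psi(\mathbf x)$ for some $u$ and some thresholds, and every informed estimator has estimation error $\gtrsim\Psi(\mathbf x)$ for some $u$.*

**Theorem 8** *Let $\Psi^*(\mathbf x)\ge1/2$. On every reordering of $\mathbf x$ and for every $\|u\|\le1$, the zero-one regret of E-RLS is $\lesssim L^{3/2}\Psi^*(\mathbf x)$. There is a reordering on which every informed learner has zero-one regret $\gtrsim\Psi^*(\mathbf x)/L^{7/2}$ for some $u$.*

We say that $\mathbf x$ has an *intercept* if some vector $e$ with $\|e\|\le3/2$ satisfies $e^\top x_t=1$ for all $t$. This holds, for example, when one coordinate always equals $1/\sqrt2$.

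**Theorem 9** *Let $G$ have depth $h$ and nested costs, and let $C$ be the total cost of its roots. Assume that $\mathbf x$ has an intercept, and restrict the parameters to $\|u_i\|\le3/4$. On every reordering of $\mathbf x$, the H-loss regret of HE-RLS is $\lesssim3^hL^{3/2}C\,\Psi^*(\mathbf x)$. There is a reordering on which every informed learner has H-loss regret $\gtrsim C\,\Psi^*(\mathbf x)/L^{7/2}$ for some such parameters.*

All three lower bounds rest on the next lemma. It is proved in the appendix, as are Lemmas 11 and 12.

**Lemma 10** *Let $g$ be a standard Gaussian vector and $u=u_0+Fg/10$, where $\|u_0\|\le1/2$ and $\operatorname{tr}FF^\top\le1$. Call $g$ admissible if $\|u-u_0\|\le1/4$. Let the vectors $\delta$ and $\nu$ satisfy*
$$\|\delta\|\le1,\qquad\|S_{t-1}^\top F\delta\|\le1,\qquad s=\nu^\top\delta>0 .$$
*Suppose that $\widehat y$ is computed from $Y_1,\dots,Y_{t-1}$, from independent randomness, and from a function of $g$ that is invariant under translations along $\delta$. Then*
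$$\mathbb P\Big(g\text{ admissible},\ |\nu^\top g|\ge s/4,\ \widehat y\ne\operatorname{sgn}(\nu^\top g)\Big)\ge\frac{s}{150\,\|\nu\|}.$$

**Proof of Theorem 7.** For the upper bound, use the weights of Lemma 1(d). The error at time $t$ is at most $\sqrt{\|a_t\|^2+(u^\top r_t)^2}$, and $uu^\top\in\mathcal S$.

For the lower bound, let $\Omega$ attain $\Psi(\mathbf x)$, and let $a_t$, $r_t$, $s_t$ be given by (1). Draw a standard Gaussian vector $g=(g',\xi)\in\mathbb R^d\times\mathbb R^T$ and set
$$u=\frac{\Omega^{1/2}g'}{10},\qquad O_j=x_j^\top\Omega^{1/2}g'+\xi_j,\qquad\theta_t=\frac1{10}\sum_{j<t}a_{t,j}O_j .$$
Then $\Delta_t-\theta_t=\nu^\top g/10$, where $\nu=(\Omega^{1/2}r_t,-a_t,0)$ has norm $s_t$.

If $s_t>0$, take $\delta=\nu/s_t$ and $F=[\,\Omega^{1/2}\;\;0\,]$. Lemma 1(a) gives $S_{t-1}^\top F\delta=a_t/s_t$, which has norm at most 1. The same identity shows that translating $g$ along $\delta$ leaves $O_1,\dots,O_{t-1}$ unchanged, and hence also $\theta_1,\dots,\theta_t$. By Lemma 10, with probability at least $1/150$ the vector $g$ is admissible and the learner errs with $|\Delta_t-\theta_t|\ge s_t/40$.

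This remains true after the thresholds are clipped to $[-1,1]$, because $|\Delta_t|\le1/4$ and $s_t\le1$. Summing over $t$, some admissible $g$ gives regret at least $\Psi(\mathbf x)/6000$. The bound for estimators follows because thresholding an estimator gives regret at most its error. □

**Proof of Theorem 8.** The upper bound follows from Theorem 2.

For the lower bound we allow thresholds $\theta_t=u_0^\top x_t$ with $\|u_0\|\le1/2$, since Theorem 9 will need them. Given $\Omega\in\mathcal S$, apply Lemma 10 with
$$F=\Omega^{1/2},\qquad\nu=\Omega^{1/2}x_t,\qquad\delta=\Omega^{1/2}r_t/s_t(\Omega),$$
where $r_t$ is the optimal residual in (1). By Lemma 1(a), the hypotheses hold with $s=s_t(\Omega)$. Draw $u$ as in Lemma 10, conditioned on admissibility. Every informed learner then has average regret at least
$$\frac1{6000}\sum_{t:\,s_t(\Omega)>0}\frac{s_t(\Omega)^2}{\sqrt{x_t^\top\Omega x_t}}.\tag{7}$$

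This can be much smaller than $\sum_ts_t(\Omega)$, since an uncertain margin is harmless when it lies far from the threshold. Reordering closes the gap.

**Lemma 11** *If $\Psi(\mathbf x)\ge1/2$, there are a reordering of $\mathbf x$ and a matrix in $\mathcal S$ for which the sum in (7) is $\gtrsim\Psi(\mathbf x)/L^{7/2}$.*

Apply the lemma to an order that attains $\Psi^*(\mathbf x)$, and take $u_0=0$. □

**Proof of Theorem 9.** The intercept forces $\|x_t\|\ge2/3$, so $\Psi\ge2/3$ in every order. The upper bound uses the following fact.

**Lemma 12** *Let $\mathbf x'$ retain each round of $\mathbf x$ independently with probability at least $\beta$. Then $\mathbb E\,\Psi(\mathbf x')\le(1+2/\sqrt\beta)\,\Psi(\mathbf x)$.*

A node at depth $m$ has $\pi_{i,t}\ge8^{-m}$, and the costs at any one depth sum to at most $C$. Theorem 3 and Lemma 12 now give the upper bound, since $\sqrt8<3$.

For the lower bound, set $u_j=0$ at every nonroot node. Make different trees independent, and make siblings independent given their parent. By (3), a nonroot node $j$ has optimal risk $c_j/2$.

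For a root $i$, let $b_i=\sum_{j\in\mathrm{CHILD}(i)}c_j/2\le c_i/2$. The best risks with $y_i=0$ and with $y_i=1$ differ by
$$(2c_i-b_i)p_{i,t}-c_i=\frac{2c_i-b_i}2\,(u_i^\top x_t-\vartheta_i),\qquad\vartheta_i=\frac{b_i}{2c_i-b_i}\in[0,1/3].$$
The regret in this tree is thus at least $3c_i/4$ times the regret (2) with constant threshold $\vartheta_i$. This threshold equals $u_0^\top x_t$ for $u_0=\vartheta_ie$, and $\|u_0\|\le1/2$.

Use the order and the matrix from the proof of Theorem 8, and draw the root parameters independently as for (7). They have norm at most $3/4$. For each root, the labels of all other nodes can be simulated from its own labels and independent randomness. So (7) applies to every tree, and we sum over the roots. □

## 9. Three separations

The first two parts of the next result show that the complexity measure and the algorithm both had to change. The third explains the role of reordering in Theorem 8.

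**Proposition 13** *Each of the following holds, for a single node and the zero-one regret, for infinitely many $T$.*

*(a) There are two unit-norm sequences with the same matrix $S_TS_T^\top$ such that the first has $\Psi^*\lesssim\sqrt T$, while on the second every informed learner has worst-case regret $\gtrsim T^{2/3}$.*

*(b) There is a unit-norm sequence with $\Psi^*\lesssim\sqrt T$ on which the rule*
$$\widehat y_t=\operatorname{sgn}\Big(x_t^\top(\lambda_tI+S_{t-1}S_{t-1}^\top)^{-1}\sum_{j<t}Y_jx_j\Big)$$
*has worst-case regret $\gtrsim T^{5/8}$, for all $\lambda_1,\dots,\lambda_T>0$ that do not depend on the labels.*

*(c) There is a family of sequences in the unit ball such that each admits an informed learner with worst-case regret $\lesssim\sqrt T$, while every learner that sees the instances one at a time has worst-case regret $\gtrsim T^{19/36}$ on one of them.*

Part (b) covers the node rule of H-RLS with labels coded as $\pm1$. Adding $x_tx_t^\top$ to the matrix only multiplies the estimate by a positive number.

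**Proof.** Throughout, the vectors $e_j$ and $f_j$ are orthonormal, and $k$ and $n$ are large even integers.

(a) Let $T=k^3$. The first sequence has $k$ copies of each of $f_1,\dots,f_k$ and $k^3-k^2$ copies of $e_0$. The second has $k^2/2$ copies of each vector $\sqrt{1-1/k}\,e_0\pm f_j/\sqrt k$. Their correlation matrices agree.

For the first sequence, in any order, apply Lemma 1(d) with zero weights for each $f_j$ and with the average of the earlier copies for $e_0$. This gives $\Psi^*\le k^{3/2}+1+2\sqrt T$.

For the second, take $\Omega=\frac1k\sum_jf_jf_j^\top$. Then $x_t^\top\Omega x_t=k^{-2}$, and $s_t(\Omega)^2\ge k^{-2}/2$ by Lemma 1(a). Hence (7) is $\gtrsim T/k$.

(b) Let $k=n^2$, $\alpha=n^{-3/2}$, $\beta=1/n$, $\gamma=\sqrt{1-\alpha^2-\beta^2}$ and $z_j=\alpha e_1+\beta f_j$. The sequence starts with $n$ copies of each of $e_1,f_1,\dots,f_k$. It continues with $n^2$ cycles, each listing the pairs $z_j+\gamma e_0,\ z_j-\gamma e_0$ for $j=1,\dots,k$. So $T$ is of order $n^4$.

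Fix any order and any $\Omega\in\mathcal S$. With zero weights, the basis vectors contribute at most $n\sqrt{k+1}$ in Lemma 1(d). Now consider the $n^4$ instances containing $+\gamma e_0$. Let $\phi_m=\sqrt{f_j^\top\Omega f_j}$, where $j$ is the index of the $m$-th such instance. Then $\sum_m\phi_m^2\le n^2$, and so $\sum_m\phi_m\le n^3$.

Predict the $(m+1)$-th of these instances by averaging the previous $m$. This gives $\|a\|=m^{-1/2}$ and $\sqrt{r^\top\Omega r}\le\beta(\phi_{m+1}+n/\sqrt m)$, for a total $\lesssim n^2$. The instances containing $-\gamma e_0$ are handled in the same way. Hence $\Psi^*\lesssim\sqrt T$.

Return to the original order and let $u=e_1/2$. Consider the first round of a pair with $j\le k/2$, in the second half of the cycles. There are $n^4/4$ such rounds. At each of them $S_{t-1}S_{t-1}^\top$ is block diagonal, and its block $A'$ orthogonal to $e_0$ satisfies $nI\preceq A'\preceq5nI$.

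Let $\rho=n/(\lambda_t+n)$ and $Q=A'(\lambda_tI+A')^{-1}$, so that $\|Q\|\le5\rho$. The matrix $A'$ is invariant under permutations of $f_j,\dots,f_k$, which gives $|e_1^\top Qf_j|\le5\rho\sqrt{2/k}$. The mean of the estimate is $e_1^\top Qz_j/2$, and its absolute value is therefore $\lesssim\rho\alpha$.

The weight vector $a$ of the estimate satisfies
$$\|a\|^2\ge z_j^\top A'(\lambda_tI+A')^{-2}z_j\ge\frac{\beta^2n}{(\lambda_t+5n)^2}\ge\Big(\frac{\rho\alpha}5\Big)^2 .$$
Every past instance has occurred at least $n$ times, and equal instances get equal weights. So no weight exceeds $\|a\|/\sqrt n$ in absolute value. Each label has variance at least $3/4$. By the Berry–Esseen theorem, the estimate is negative with probability $\gtrsim1$. The regret is thus $\gtrsim n^4\alpha=n^{5/2}$.

(c) Let $\sigma=k^{-8}$, $\alpha=k^2\sigma$, $n=9k^8$ and $m=k^{17}$. By the Vapnik–Chervonenkis theorem, there is a list of $m$ points $\xi\in[-1,1]^k$ whose frequency in every slab is within $1/k$ of the uniform probability of that slab.

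For $\omega\in\{-1,1\}^k$, put $g_i=e_i-\omega_if_i$. The sequence indexed by $\omega$ has $k$ phases. Phase $j$ lists, in this order:

- $n$ copies of $f_j$;
- the $m$ *test instances* $\sigma e_j+\alpha\sum_{i<j}\xi_ig_i$;
- $n$ copies of $e_j$.

Then $T$ is of order $k^{18}$, and $m\sigma=k^9$.

Draw $\omega$ uniformly and let $u=\frac1{2\sqrt k}\sum_j(\omega_je_j+f_j)$. The test instances of phase $j$ have margin $\sigma\omega_j/(2\sqrt k)$. Until they end, a learner without foresight can learn about $\omega_j$ only from their labels. The two possible laws of these labels have relative entropy at most 2. By the Bretagnolle–Huber inequality (Tsybakov, 2009), each test prediction is wrong with probability at least $e^{-2}/4$. The average regret is $\gtrsim m\sigma\sqrt k=k^{19/2}$.

An informed learner knows $\omega_1,\dots,\omega_{k-1}$ from the sequence. Let $u$ be arbitrary and $\gamma_i=u^\top g_i$, so that $|\gamma_i|\le3/2$. A test margin in phase $j$ equals
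$$\Delta=\sigma\omega_j\,u^\top f_j+\alpha\sum_{i<j}\xi_i\gamma_i+\sigma\gamma_j .$$
The sequence does not depend on $\omega_k$, so the learner may take $\omega_k=1$ in this identity. It drops the last term and estimates the others by empirical means. The error $\eta$ of this estimate satisfies $\mathbb E|\eta|\le(\sigma+2k\alpha)/\sqrt n\le\sigma/k$.

A mistake implies $|\Delta|\le2|\eta|$ or $|\Delta|\le2\sigma|\gamma_j|$. Mistakes of the first kind cost at most $2m\sigma$ in total. For those of the second kind, let $i$ be the first phase, if any, with $|\gamma_i|>1/k$.

- The phases before $i$ (all phases, if there is no such $i$) cost at most $2m\sigma$ together.
- Phase $i$ costs at most $3m\sigma$.
- In a later phase, $\Delta$ has slope at least $k\sigma$ in absolute value as a function of $\xi_i$. At most $4m/k$ test instances then satisfy $|\Delta|\le3\sigma$, so these phases cost at most $12m\sigma$ together.

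The remaining rounds number $2kn=18k^9$. The total regret is $\lesssim k^9$. □

## 10. Conclusions and open problems

Under linear noise, $\Psi$ is the minimax cost of estimation and of cost-sensitive classification on a given sequence. Up to logarithms, $\Psi^*$ is the minimax zero-one regret on a given set of instances in its worst order. One incremental algorithm attains both within logarithmic factors, and it yields H-loss regret bounds against the Bayes optimal classifier on any taxonomy.

Several questions remain. We do not know whether any logarithmic factor is needed in Theorem 2. Our hierarchical lower bound uses only the roots, so the exact contribution of deep nodes is open, as is the case of costs that are not nested. Finally, the proofs use both the linearity of the noise and the independence of the instances from past labels. Logistic noise and adaptively chosen instances would need further ideas.

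## References

S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *Proceedings of STOC*, 2007.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

K.S. Azoury and M.K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3), 2001.

S. Banerjee, A. Bhatt, and C.L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

P.L. Bartlett, W.M. Koolen, A. Malek, E. Takimoto, and M.K. Warmuth. Minimax fixed-design linear regression. In *Proceedings of COLT*, 2015.

S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 29, 1997.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

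N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Incremental algorithms for hierarchical classification. *Journal of Machine Learning Research*, 7, 2006a.

N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Hierarchical classification: combining Bayes with SVM. In *Proceedings of ICML*, 2006b.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13, 2012.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Online learning of halfspaces with Massart noise. arXiv:2405.12958, 2024.

D.L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1), 1994.

P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *Proceedings of ALT*, 2019.

A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 1, 2018.

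M. Junge. Doob's inequality for non-commutative martingales. *Journal für die reine und angewandte Mathematik*, 549, 2002.

R. Pathak, M.J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *The Annals of Statistics*, 52, 2024.

R.T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

K. Tsuda, G. Rätsch, and M.K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6, 2005.

A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

## Appendix

We prove here Lemmas 6, 10, 11 and 12.

### Proof of Lemma 6

Let $W_t=e^{M_t/2}$ and $Z_t=\operatorname{tr}e^{M_t}$. For $s\le t$, the Golden–Thompson inequality and the monotonicity of eigenvalues give
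$$\operatorname{tr}(W_sW_t)\ge\operatorname{tr}e^{(M_s+M_t)/2}\ge Z_s .$$
Consequently
$$\operatorname{tr}\big[(W_t-W_s)^2\big]=Z_t+Z_s-2\operatorname{tr}(W_sW_t)\le Z_t-Z_s.\tag{8}$$

Let $m=\lfloor\log_2n\rfloor+1$. Let $\mathcal D$ be the family of dyadic intervals $(j2^l,(j+1)2^l]$ contained in $(0,n]$, with $0\le l<m$. For $J=(s,t]\in\mathcal D$, write $U_J=W_t-W_s$. Define
$$B=(m+1)\Big(W_0^2+\sum_{J\in\mathcal D}U_J^2\Big).$$

Each interval $(0,t]$ is a disjoint union of at most $m$ members of $\mathcal D$. So $W_t$ is the sum of $W_0$ and at most $m$ of the symmetric matrices $U_J$. By Cauchy–Schwarz, for every vector $z$,
$$z^\top e^{M_t}z=\|W_tz\|^2\le(m+1)\Big(\|W_0z\|^2+\sum_{J\in\mathcal D}\|U_Jz\|^2\Big)=z^\top Bz .$$
Dyadic intervals of equal length are disjoint, so (8) telescopes at each of the $m$ scales. Hence
$$\operatorname{tr}B\le(m+1)\big(Z_0+m(Z_n-Z_0)\big)\le(m+1)^2Z_n,$$
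and $m+1\le\log_2(4n)$. □

### Proof of Lemma 10

Let $\mathcal A$ be the set of $g$ with $|\nu^\top g|\le s/4$, $\|Fg\|\le2$ and $|\delta^\top g|\le2$. Since $s\le\|\nu\|$, the first condition has probability at least $0.19\,s/\|\nu\|$. Given this condition, $\mathbb E\,gg^\top\preceq I$. By Markov's inequality, each of the other two conditions then fails with probability at most $1/4$. Thus $\mathbb P(\mathcal A)\ge0.095\,s/\|\nu\|$.

For $g\in\mathcal A$, let $g_\pm=g\pm\delta/2$. Both points are admissible, because $\|Fg_\pm\|\le5/2$. They satisfy $\nu^\top g_+\ge s/4$ and $\nu^\top g_-\le-s/4$, and they give the learner the same side information.

The relative entropy between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Here all means lie in $[-3/4,3/4]$. The two laws of $Y_1,\dots,Y_{t-1}$ therefore have relative entropy at most
$$\frac{16}{7}\cdot\frac{\|S_{t-1}^\top F\delta\|^2}{100}<\frac1{40}.$$
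By Pinsker's inequality, their total variation distance is less than $1/2$.

Let $q(g)$ be the conditional probability, given $g$, of the event in the lemma. We have shown that $q(g_+)+q(g_-)\ge1/2$ on $\mathcal A$. On the same set, the Gaussian density $\varphi$ satisfies $\varphi(g_\pm)\ge e^{-9/8}\varphi(g)$. Therefore
$$2\,\mathbb E\,q=\int\big(q(g_+)\varphi(g_+)+q(g_-)\varphi(g_-)\big)\,dg\ge\tfrac12e^{-9/8}\,\mathbb P(\mathcal A),$$
which gives $\mathbb E\,q\ge s/(150\|\nu\|)$. □

### Proof of Lemma 11

Let $\Omega$ attain $\Psi=\Psi(\mathbf x)$. Sort the numbers $s_t(\Omega)\le1$ in decreasing order. Since $\sum_{j\le T}1/j\le L$, for some $j$ the $j$-th largest is at least $\Psi/(jL)$. So there are a set $J_0$ of rounds and a number $\sigma\le1$ such that
$$s_t(\Omega)\ge\sigma\quad(t\in J_0),\qquad\sigma|J_0|\ge\Psi/L .$$
In particular $\sigma\ge1/(2LT)$.

Put $z_t=\Omega^{1/2}x_t$. For $J\subseteq J_0$ define
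$$K_J=I+\sum_{t\in J}z_tz_t^\top,\qquad f(J)=\ln\det K_J,\qquad\tau_t(J)=z_t^\top K_J^{-1}z_t .$$
We use three facts.

First, add the elements of $J$ in their original order. By Lemma 1(a), each multiplies the determinant by at least $1+\sigma^2$, because omitting earlier rounds only increases the quadratic form. Each multiplies it by at most 2. Hence
$$|J|\sigma^2/2\le f(J)\le T.\tag{9}$$

Second, the eigenvalues $\mu$ of $K_J-I$ lie in $[0,T]$. They satisfy
$$\ln(1+\mu)\le\big(1+\ln(1+\mu)\big)\frac\mu{1+\mu}\le L\,\frac\mu{1+\mu}.$$
Summing over the eigenvalues gives
$$\sum_{t\in J}\tau_t(J)\ge f(J)/L.\tag{10}$$

Third, concavity of $\ln\det$ gives, for $P\subseteq J$,
$$f(J\setminus P)\le f(J)-\sum_{t\in P}\tau_t(J).\tag{11}$$

Starting from $J=J_0$, repeatedly remove the set $P=\{t\in J:\tau_t(J)\ge\sigma^2/(4L)\}$. By (9), the rounds outside $P$ contribute at most $f(J)/(2L)$ to the sum in (10). By (11), each removal therefore multiplies $f$ by at most $1-1/(2L)$. By (9) again, $J$ becomes empty after $\lesssim L\ln(2T/\sigma^2)\lesssim L^2$ removals. At some stage, then, $|P|\gtrsim|J_0|/L^2$.

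Fix the sets $J$ and $P$ of that stage, and reorder $\mathbf x$ so that the rounds of $J$ come first. Let $F=\Omega^{1/2}K_J^{-1/2}$ and $\Omega'=FF^\top$. Since $\Omega'\preceq\Omega$, we have $\Omega'\in\mathcal S$. The vectors $z_t'=F^\top x_t$ satisfy $\|z_t'\|^2=\tau_t(J)$ and $\sum_{t\in J}z_t'z_t'^\top\preceq I$. In the new order, Lemma 1(a) thus gives, for $t\in J$,
$$x_t^\top\Omega'x_t=\tau_t(J),\qquad s_t(\Omega')^2\ge\tau_t(J)/2 .$$
The sum in (7) for $\Omega'$ is at least
$$\frac12\sum_{t\in P}\sqrt{\tau_t(J)}\ \gtrsim\ \frac{|J_0|\,\sigma}{L^{5/2}}\ \ge\ \frac{\Psi}{L^{7/2}} .\qquad\square$$

### Proof of Lemma 12

Take the weights $a_t$ and residuals $r_t$ of Lemma 1(d). Then $\sum_t\|a_t\|\le\Psi(\mathbf x)$, and $\sum_t\sqrt{r_t^\top\Omega r_t}\le\Psi(\mathbf x)$ for every $\Omega\in\mathcal S$.

Let $\chi_j$ indicate that round $j$ is retained, and let $\pi_j=\mathbb E\chi_j\ge\beta$. The weights $a_{t,j}'=a_{t,j}\chi_j/\pi_j$ use only retained rounds. Their residuals $r_t'$ satisfy
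$$r_t'-r_t=\sum_{j<t}a_{t,j}(1-\chi_j/\pi_j)\,x_j .$$
By independence, both $\mathbb E\|a_t'\|^2$ and $\mathbb E\|r_t'-r_t\|^2$ are at most $\|a_t\|^2/\beta$. Every $\Omega\in\mathcal S$ satisfies $\Omega\preceq I$, so
$$\Psi(\mathbf x')\le\sum_t\|a_t'\|+\sum_t\|r_t'-r_t\|+\max_{\Omega\in\mathcal S}\sum_t\sqrt{r_t^\top\Omega r_t}\,.$$
Taking expectations proves the lemma. □
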